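# Minimax Sample Complexity Bounds for Deterministic Stationary Policies in Constrained Markov Decision Processes with Multiple Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies discounted Constrained Markov Decision Processes (CMDPs) with $d$ constraints and a generative model, when the policy must be a map from states to actions. With $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$, we find a policy that is $\epsilon$-optimal in this class and $\epsilon$-feasible from $\tilde{\mathcal O}(SAH^5/\epsilon^3+SAH^6/\epsilon^2)$ samples. The dependence on $d$ is polylogarithmic. We also prove a lower bound. For $d\ge H/\epsilon$, $\epsilon\lesssim 1/H$ and $H\ge\log_AS+2$, the minimax sample complexity is

$$\tilde\Theta\left(\frac{SAH^3}{\epsilon^2}\min\left\{S,\frac{H^2}{\epsilon}\right\}\right).$$

Estimating the Slater constant of this policy class has the same rate.

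## 1 Introduction

A CMDP asks for a policy that maximizes a reward while keeping $d$ other expected values above given thresholds. Without constraints, some optimal policy is deterministic and stationary. With constraints this fails, and the sample complexity theory of CMDPs relies on randomization. The algorithm of Buckley et al. (2025), for example, returns a lottery over many policies. Each of them may violate the constraints badly, since only their average is controlled.

A controller that must be audited, reproduced or applied consistently is more naturally a single table from states to actions. This restriction destroys convexity and strong duality, on which the primal-dual analyses rest. What remains is a union bound over all $A^S$ tables, whose cost is quadratic in $S$. We determine when that cost is necessary and what replaces it otherwise.

The contributions are as follows.

- We give a learning algorithm whose sample complexity is linear in $S$ and polylogarithmic in $d$ (Theorem 4).
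- We show that the empirical model recovers the whole non-convex Pareto front of deterministic stationary policies, and hence their Slater constant, from $\tilde{\mathcal O}(SAH^5/\epsilon^3)$ samples (Theorem 3).
- We prove a lower bound against adaptive sampling (Theorem 5). It matches the leading terms in $S$, $A$ and $\epsilon$ for every $d$, and also in $H$ when $d\ge H/\epsilon$.

## 2 Related Work

Unconstrained MDPs have sample complexity $\tilde\Theta(SAH^3/\epsilon^2)$ (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020). Vaswani et al. (2022) obtained this rate for one constraint under relaxed feasibility. Buckley et al. (2025) extended their result to $d$ constraints at the cost of a factor $d$. They asked whether logarithmic dependence on $d$ is possible, and how hard the Slater constant is to estimate. Wang (2026) obtained logarithmic dependence on the number of objectives when planning for all their convex combinations. These results concern randomized policies or linear scalarizations, and do not reach the non-convex part of the Pareto front.

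Work on deterministic policies has mostly been computational. Planning over deterministic stationary policies is NP-hard (Feinberg, 2000) and can be done by integer programming (Dolgov and Durfee, 2005). McMahan (2024) gives approximation schemes for deterministic policies with memory. Feinberg and Piunovskiy (2019) show that randomization is unnecessary in atomless models. Montenegro et al. (2025) learn deterministic policies under gradient domination assumptions. We know of no earlier bound linear in $S$ for deterministic stationary policies in general tabular CMDPs.

Several tools are borrowed:

- the absorbing-state decoupling of Agarwal et al. (2020), and chaining over sparse mixtures of rewards as in Wang (2026);
- the Winnow update (Littlestone, 1988) and random hitting sets for paths (Ullman and Yannakakis, 1991);
- stochastic mirror descent on the flow constraints (Jin and Sidford, 2020);
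- Wilson's (1996) algorithm and the exchangeable-pair approach to concentration (Chatterjee, 2007);
- moment matching for the $\ell_1$ norm (Lepski et al., 1999; Cai and Low, 2011).

## 3 Problem Formulation

### 3.1 CMDP Definition

A CMDP is a tuple $\langle\mathcal S,\mathcal A,P,r,\{c_i\}_{i=1}^d,\{b_i\}_{i=1}^d,\rho,\gamma\rangle$ with $r,c_i:\mathcal S\times\mathcal A\to[0,1]$. Only the kernel $P$ is unknown. Let $V_l^\pi(\rho)\in[0,H]$ be the discounted value of $l$ under $\pi$, and let $\Pi=\mathcal A^{\mathcal S}$. The problem, which we assume feasible when learning a policy, is

$$V^*=\max_{\sigma\in\Pi}V_r^\sigma(\rho)\quad\text{s.t.}\quad V_{c_i}^\sigma(\rho)\ge b_i\quad\forall i\in[d].$$

A *run* of $\pi$ under a kernel $K$ is a trajectory that is killed after each step with probability $1-\gamma$. Let $n_K^\pi(s,a)$ be the expected number of visits to $(s,a)$ by a run from $\rho$, and let $n_K^\pi(s)=\sum_an_K^\pi(s,a)$. These occupancies sum to $H$.

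Set $c_0=r$, and append to $c_0,\dots,c_d$ the $SA$ functions $1-\mathbf 1_{(s,a)}$. This gives $D=d+1+SA$ functions. The normalized value vector $v_K^\pi\in[0,1]^D$ has entries $v^\pi_{K,i}=\langle n_K^\pi,c_i\rangle/H$. We omit $K$ when $K=P$, and vector inequalities are coordinatewise. For $\lambda\in\Delta_D$ write $c_\lambda=\sum_i\lambda_ic_i$.

### 3.2 Relaxed & Strict Feasibility Settings

**Relaxed feasibility** asks for $\hat\sigma\in\Pi$ with

$$V_r^{\hat\sigma}(\rho)\ge V^*-\epsilon,\qquad V_{c_i}^{\hat\sigma}(\rho)\ge b_i-\epsilon\quad\forall i\in[d].\tag{1}$$

**Strict feasibility** allows no constraint violation. The Slater constant of the class $\Pi$ is

$$\zeta_\Pi=\max_{\sigma\in\Pi}\min_{i\in[d]}\big(V_{c_i}^\sigma(\rho)-b_i\big).$$

### 3.3 Sample Complexity

A query at $(s,a)$ returns an independent draw from $P(\cdot|s,a)$. Queries may be adaptive, and we count their worst-case total. The symbol $\Lambda$ denotes a polynomial in the logarithms of the parameters, including $d$ and the inverse failure probability $1/\delta$. It may change between occurrences, and tildes hide such factors.

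By Lemma 1 of Li et al. (2020), the empirical model evaluates a fixed $\sigma\in\Pi$ to accuracy $\epsilon\le H$, with probability $1-\delta$, from $\mathcal O(H^3\epsilon^{-2}\log(2S\log(eH)/\delta))$ samples per pair. A union bound over $\Pi$ and the $d+1$ objectives therefore solves (1), and estimates $\zeta_\Pi$, with

$$\tilde{\mathcal O}(S^2AH^3/\epsilon^2)\tag{2}$$

samples.

## 4 Methodology

### 4.1 Smoothed Saddle-point Formulation

Fix a normalized accuracy $\alpha\in(0,1)$ and let $\eta=\log(2D)/\alpha$. For a target $y\in\mathbb R^D$ define

$$\Phi_y(v)=\eta^{-1}\log\sum_ie^{\eta(y_i-v_i)}.$$

This convex function exceeds $\max_i(y_i-v_i)$ by an amount in $[0,\alpha]$. Its negative gradient lies in $\Delta_D$ and plays the role of the Lagrange multiplier. Like every log-sum-exp with parameter $\eta$, it satisfies

$$\Phi(v+z)\le\Phi(v)+\langle\nabla\Phi(v),z\rangle+\tfrac\eta2\|z\|_\infty^2.\tag{3}$$

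### 4.2 Replacing Strong Duality

A minimizer of $\Phi_y(v_K^\sigma)$ over $\Pi$ need not be optimal for its multiplier $\lambda$. However, by (3), it can pass up an improvement in $c_\lambda$ only on states that it visits with substantial probability. Since the total occupancy is $H$, this turns out to force its value function into a class whose entropy depends only logarithmically on $S$. We then move $K$ along the segment from $P$ to the empirical kernel and differentiate the minimum.

### 4.3 From Values to Policies

This comparison shows that a good policy exists, but the empirical optimizer itself may overfit. We use the empirical optimizer to identify a few heavily used pairs, which we oversample. We then correct an empirical solution with a small amount of randomization, and round the result back to $\Pi$.

## 5 Algorithm

For a randomized stationary policy $\pi$, define a law on $\Pi$ and a measure of how much $\pi$ randomizes:

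$$W_\pi(\sigma)\propto\det(I-\gamma P_\sigma)\prod_s\pi(\sigma(s)|s),\qquad \mathcal Q(\pi)=\sum_s\sum_{a\ne a'}n^\pi(s,a)\,n^\pi(s,a').$$

The last sum is over ordered pairs.

> **Algorithm 1.** Take $\alpha=\epsilon/(13H)$ and $N=\Lambda(H^2/\alpha^3+H^4/\alpha^2)$.
>
> 1. Form $\hat P$ from $N$ samples per pair. Let $\sigma_1\in\Pi$ maximize $v^\sigma_{\hat P,0}$ subject to $v^\sigma_{\hat P,i}\ge b_i/H-\alpha$ for $i\in[d]$. Let $\mathcal H=\{(s,a):n_{\hat P}^{\sigma_1}(s,a)>\alpha H\}$.
> 2. Form $\tilde P$ from $N$ fresh samples per pair, and $\Lambda SH^2/\alpha^2$ more at each pair in $\mathcal H$. Find $\sigma_2\in\Pi$ with $y:=v_{\tilde P}^{\sigma_2}\ge v_{\hat P}^{\sigma_1}-2\alpha$.
> 3. With $\theta(m)=\max_s\sum_{a\ne\sigma_2(s)}m(s,a)$, form the polytope
> $$\mathcal M=\{m\in\mathbb R_+^{SA}:\ \|m\|_1=H,\ \ \langle m,c_i\rangle/H\ge y_i-3\alpha+4\eta H\theta(m)\ \ \forall i\}.$$
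> 4. Repeat $\mathcal O(\log(2/\delta))$ times: obtain $m\in\mathcal M$ from the primal-dual method of Lemma 1 with accuracy $1/\eta$, set $\pi(a|s)\propto m(s,a)$, and draw a candidate from $W_\pi$.
> 5. Estimate each candidate's value vector to accuracy $\alpha$ by rollouts. Output the candidate with the largest estimated $\min_i(v_i^\sigma-y_i)$.
>
> If a step has no solution, output an arbitrary policy.

The rounding step has the following guarantee, proved in Appendix A.

**Theorem 1 (Guarantee for the rounding).** *For every randomized stationary $\pi$, a draw $\sigma\sim W_\pi$ satisfies $\mathbb E\,n^\sigma=n^\pi$ and*

$$\mathbb E\|v^\sigma-v^\pi\|_\infty\le\sqrt{2\mathcal Q(\pi)\log(2D)}.$$

*It can be generated with at most $SH$ queries in expectation, without knowing $P$.*

## 6 Concentration Proofs

**Definition 1 (Stability).** A function $U:\mathcal S\to[0,1]$ is *$B$-stable for $K$* if there are $\lambda\in\Delta_D$ and $\beta\in\mathbb R_+^{\mathcal S}$ with $\|\beta\|_1\le B$ for which the gain

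$$g(s,a)=c_\lambda(s,a)/H+\gamma KU(s,a)-U(s)$$

has two properties:

1. $\max_ag(s,a)\ge0$ for every $s$.
2. For every $Y\subseteq\mathcal S$, a run of any $\sigma\in\Pi$ from any state of $Y$ collects expected gain at most $\beta(Y)=\sum_{x\in Y}\beta(x)$ before leaving $Y$.

Given $U$, $K$ and $\sigma$, let $M_k(s)=\sum_{s'}K(s'|s,\sigma(s))\,|U(s')-U(s)|^k$ for $k=1,2$.

**Theorem 2.** *Let $\hat P$ use a fixed number of samples, at least $N$, at each pair. Fix $t\in[0,1]$, $K=(1-t)P+t\hat P$ and $B\ge H/\alpha$. With probability $1-\delta$, the following holds for every $U$ that is $B$-stable for $K$, every $\sigma\in\Pi$, and every $n\in\mathbb R_+^{\mathcal S}$ with $\|n\|_1\le H$:*

$$\sum_sn(s)\,|(\hat P-P)U(s,\sigma(s))|\le\alpha+\Lambda\left[\sqrt{\frac{H\langle n,M_2\rangle+B\langle n^2,M_1\rangle}{N}}+\frac{H+B\|n\|_\infty}{N}\right].$$

*Proof sketch.* We describe a stable function to accuracy $\tau$ with $\tilde{\mathcal O}(B/\tau+1/\tau^2)$ bits. The decoder plans with penalties. Overestimates are removed by multiplying the penalties, and underestimates by revealing $U$ at random states. A set $Z$ of states can be made absorbing for $\tilde{\mathcal O}(|Z|)$ further bits, so Bernstein's inequality applies jointly to all rows in $Z$. See Appendix B.

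## 7 Relaxed Feasibility Bounds

**Theorem 3.** *Let $\hat P$ use a fixed number of samples, at least $\Lambda H^2/\alpha^3$, at each pair. With probability $1-\delta$, for every $\sigma\in\Pi$ there are $\sigma',\sigma''\in\Pi$ with*

$$v_{\hat P}^{\sigma'}\ge v_P^\sigma-\alpha\qquad\text{and}\qquad v_P^{\sigma''}\ge v_{\hat P}^\sigma-\alpha.$$

*Proof sketch.* Minimizers of $\Phi_y$ have $2\eta H$-stable value functions. A local-time inequality gives $n(s)M_1(s)\le2$. Theorem 2 then bounds the derivative of the minimum along the segment from $P$ to $\hat P$. See Appendix C.

**Theorem 4.** *For $\epsilon\in(0,H]$, Algorithm 1 satisfies (1) with probability $1-\delta$ and uses*

$$\tilde{\mathcal O}\left(\frac{SAH^5}{\epsilon^3}+\frac{SAH^6}{\epsilon^2}\right)$$

*queries.*

*Proof sketch.* Theorem 3 shows that $\sigma_2$ exists and makes little use of any pair outside $\mathcal H$. Theorem 2 and the minimax theorem then place a true occupancy measure in $\mathcal M$. The term $4\eta H\theta(m)$ pays for the rounding. See Appendix D.

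## 8 Strict Feasibility Bounds

**Corollary.** *The Slater constant of $\Pi$ in the empirical model is within $\epsilon$ of $\zeta_\Pi$, with probability $1-\delta$, after $\tilde{\mathcal O}(SAH^5/\epsilon^3)$ non-adaptive queries. If $\zeta_\Pi\ge\epsilon$, then at the cost in Theorem 4 one can find a policy in $\Pi$ with no violation that is $\epsilon$-optimal among policies with slack $\epsilon$.*

The first claim is Theorem 3 with $\alpha=\epsilon/H$. The second is Theorem 4 with thresholds $b_i+\epsilon$.

The slack cannot be dropped, even when $\zeta_\Pi$ is large. Consider a single decision followed by absorption. One action yields $(r,c)=(1,1)$ with probability $p$ and $(1,0)$ otherwise. The other yields $(0,1)$. Take $b=\gamma H/2$ and $\epsilon<\gamma H$. A strictly feasible $\epsilon$-optimal policy must take the first action if $p=1/2$ and the second if $p<1/2$. No fixed number of samples separates these cases.

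## 9 Lower Bounds

**Theorem 5.** *There are absolute constants $S_0,c>0$ with the following property. Let $S\ge S_0$, $A\ge2$, $d\ge1$, $H\ge\log_AS+2$ and $\epsilon\le c$, and set*

$$M_0=\min\Big\{S,\ \frac H\epsilon+H\min\Big\{d,\frac H\epsilon\Big\}\Big\}.$$

*Every algorithm that satisfies (1) with probability $3/4$ on all feasible instances needs*

$$\Omega\left(\frac{SAH^3}{\epsilon^2}\cdot\frac{M_0}{\log^{9/2}M_0}\right)$$

*queries. For $d\ge2$, the same holds for estimating $\zeta_\Pi$ to accuracy $\epsilon$.*

*Proof sketch.* One constraint prevents two streams of probability from profitably merging on a ladder of length $H$. A good policy can then favor only one state on each rung. The value of an action that feeds the rungs becomes an $\ell_1$ norm in about $M_0$ dimensions, and the learner must search $\Theta(SA)$ such actions. See Appendix E.

Theorems 4 and 5, together with (2), give the rate in the abstract. For estimating $\zeta_\Pi$, the same rate holds without the restriction $\epsilon\lesssim1/H$, for all $\epsilon\le c$.

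| Result | Policies | Constraints | Samples |
|---|---|---|---|
| Vaswani et al. (2022) | randomized | $1$ | $\tilde{\mathcal O}(SAH^3/\epsilon^2)$ |
| Buckley et al. (2025) | randomized | $d$ | $\tilde{\mathcal O}(dSAH^3/\epsilon^2)$ |
| Union bound (2) | $\Pi$ | $d$ | $\tilde{\mathcal O}(S^2AH^3/\epsilon^2)$ |
| **Theorem 4**, $\epsilon\le1/H$ | $\Pi$ | $d$ | $\tilde{\mathcal O}(SAH^5/\epsilon^3)$ |
| **Theorem 5**, $S\ge H/\epsilon$ | $\Pi$ | $d\ge1$ | $\tilde\Omega(SAH^4/\epsilon^3)$ |
| **Theorem 5**, $S\ge H^2/\epsilon$ | $\Pi$ | $d\ge H/\epsilon$ | $\tilde\Omega(SAH^5/\epsilon^3)$ |

*Table 1: Relaxed feasibility with a generative model. Each result competes with the best feasible policy in its own class.*

## 10 Discussion

The quadratic bound (2) is optimal, for sufficiently many constraints, until $S$ reaches $H^2/\epsilon$. Beyond that point the cost per state-action pair stops growing. This threshold counts the states that one policy can visit with probability at least $\epsilon/H$ each.

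The results have three limitations.

- For fixed $d$, a factor $H$ separates the leading upper and lower bounds. The lower bound grows linearly in $d$ between $1/\epsilon$ and $H/\epsilon$, and we do not know whether the true complexity does.
- Steps 1 and 2 solve an NP-hard planning problem, so the guarantees are statistical.
- The powers of the logarithms are large and have not been optimized.

## 11 Conclusion

Deterministic stationary policies for CMDPs can be learned with a number of samples linear in the number of states. With many constraints, many states and small $\epsilon$, the optimal rate is $\tilde\Theta(SAH^5/\epsilon^3)$, both for learning a policy and for estimating $\zeta_\Pi$. The horizon exponent for a single constraint, and the removal of the $H^6/\epsilon^2$ term, remain open.

## A Proofs for the Rounding and Primal-Dual Steps (proof of Theorem 1)

By continuity we may assume that $\rho$ has full support. Let $\sigma^{sa}$ be $\sigma$ with its action at $s$ changed to $a\ne\sigma(s)$. Define jump rates

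$$q(\sigma,\sigma^{sa})=n^\pi(s,a)/n^{\sigma^{sa}}(s).$$

*Reversibility.* By Cramer's rule, $n^\sigma(s)\det(I-\gamma P_\sigma)$ is the determinant of $I-\gamma P_\sigma$ with row $s$ replaced by $\rho$. It does not depend on $\sigma(s)$. Hence $W_\pi(\sigma)q(\sigma,\sigma^{sa})$ equals

$$\pi(\sigma(s)|s)\,\pi(a|s)\det(I-\gamma P_\sigma)\det(I-\gamma P_{\sigma^{sa}})$$

times a factor that does not depend on the action at $s$. This is symmetric in $\sigma$ and $\sigma^{sa}$. So for every $f$,

$$\mathbb E\sum_{\sigma'}q(\sigma,\sigma')\big(f(\sigma')-f(\sigma)\big)=0.\tag{4}$$

*Drift.* For any reward, let $\mathrm{Adv}$ be the advantage function of $\sigma$. The performance difference identity gives

$$V^\pi-V^\sigma=\sum_{s,a}n^\pi(s,a)\mathrm{Adv}(s,a),\qquad V^{\sigma^{sa}}-V^\sigma=n^{\sigma^{sa}}(s)\mathrm{Adv}(s,a).$$

Since the reward is arbitrary, $\sum_{\sigma'}q(\sigma,\sigma')(n^{\sigma'}-n^\sigma)=n^\pi-n^\sigma$. With (4) this gives $\mathbb En^\sigma=n^\pi$.

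*Jump sizes.* Runs of $\sigma$ and $\sigma^{sa}$ agree until they visit $s$. So $\|v^{\sigma^{sa}}-v^\sigma\|_\infty$ is at most the probability of that visit, which is at most both $n^\sigma(s)$ and $n^{\sigma^{sa}}(s)$. Therefore

$$\mathbb E\sum_{\sigma'}q(\sigma,\sigma')\|v^{\sigma'}-v^\sigma\|_\infty^2\le\mathbb E\sum_sn^\sigma(s)\sum_{a\ne\sigma(s)}n^\pi(s,a)=\mathcal Q(\pi).$$

Now let $\Phi(v)=\eta^{-1}\log\sum_{i,\pm}e^{\pm\eta(v_i-v_i^\pi)}$, with any $\eta>0$. By (4), (3) and convexity,

$$0\le\mathbb E\langle\nabla\Phi(v^\sigma),v^\pi-v^\sigma\rangle+\tfrac\eta2\mathcal Q(\pi)\le\Phi(v^\pi)-\mathbb E\Phi(v^\sigma)+\tfrac\eta2\mathcal Q(\pi).$$

Thus

$$\mathbb E\|v^\sigma-v^\pi\|_\infty\le\log(2D)/\eta+\eta\mathcal Q(\pi)/2.\tag{5}$$

Optimizing $\eta$ gives the stated bound.

*Sampling.* Add a root $\dagger$. For each action $a$, give $s$ an edge labeled $a$ to $s'$ with weight $\gamma\pi(a|s)P(s'|s,a)$, and one to $\dagger$ with weight $(1-\gamma)\pi(a|s)$. Wilson's algorithm returns a spanning tree directed to $\dagger$, with probability proportional to the product of its weights. By the directed matrix-tree theorem, its labels have law $W_\pi$. The algorithm simulates at most $S$ runs, each of expected length at most $H$. ∎

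**Lemma 1.** *Let $\mathcal M\subseteq\{m\ge0:\|m\|_1=H\}$ be a known polytope containing an occupancy measure of $P$. With $\tilde{\mathcal O}(SAH^4/\tau^2)$ queries one can find $m\in\mathcal M$ such that, with probability at least $1/2$, the policy $\pi(a|s)\propto m(s,a)$ has $\|n^\pi-m\|_1\le\tau$.*

*Proof.* Let $\bar P=\gamma P+(1-\gamma)\rho$ and $\mathrm{res}(\mu)=\sum_{s,a}\mu(s,a)(\bar P(\cdot|s,a)-e_s)$. By assumption, some $\mu^*\in\mathcal M/H$ has $\mathrm{res}(\mu^*)=0$.

In round $t\le T$, draw $(s,a)\sim\mu_t$ and $s'\sim\bar P(\cdot|s,a)$, and set $z_t=e_{s'}-e_s$. Update $u_t\in[-1,1]^{\mathcal S}$ by projected gradient ascent along $z_t$. Update $\mu_t\in\mathcal M/H$ by entropic mirror descent with loss estimate $(2+\langle u_t,z_t\rangle)e_{(s,a)}/\mu_t(s,a)$.

The losses lie in $[0,4]$. The standard Exp3 bound against $\mu^*$ and the standard gradient ascent bound give

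$$\mathbb E\sum_t\langle u_t,z_t\rangle\le\sqrt{32SAT\log(SA)},\qquad\Big\|\sum_tz_t\Big\|_1\le\sum_t\langle u_t,z_t\rangle+\sqrt{2ST}.$$

Orthogonality of martingale differences gives $\mathbb E\|\sum_t(z_t-\mathrm{res}(\mu_t))\|_1\le\sqrt{2ST}$. So the average $\bar\mu$ satisfies $\mathbb E\|\mathrm{res}(\bar\mu)\|_1=\tilde{\mathcal O}(\sqrt{SA/T})$.

Put $m=H\bar\mu$. The state marginals of $n^\pi$ and $m$ differ by $H(I-\gamma P_\pi^\top)^{-1}\mathrm{res}(\bar\mu)$, so $\|n^\pi-m\|_1\le H^2\|\mathrm{res}(\bar\mu)\|_1$. Markov's inequality finishes the proof. ∎

## B Concentration Proofs (proof of Theorem 2)

The first lemma converts stability into a bound in terms of hitting probabilities. Using visit counts instead would lose a factor $H$ on loops. Throughout, "before $\mathcal X$" means strictly before the first visit to $\mathcal X$.

**Lemma 2.** *Consider a finite Markov chain that is killed at each step with probability at least $1-\gamma$. There are $\Lambda_0=\mathrm{polylog}(2H)$ and sets $R_x\ni x$ with $|R_x|\le\Lambda_0$, depending only on the chain, with the following property.*

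*Suppose that $g$ and $\beta\ge0$ are such that, for every $Y$ and every start in $Y$, the expected sum of $g$ before leaving $Y$ is at most $\beta(Y)$. Then for every set $\mathcal X$ and every start $s$,*

$$\mathbb E_s[\text{sum of }g\text{ before }\mathcal X]\le\Lambda_0\sum_x\beta(x)\,\mathbb P_s(\text{visit }R_x\text{ before }\mathcal X).$$

*Proof.* Let $L\ge1$ be the least integer with $2^L\ge H\log(2H)$, and call $1,2,\dots,2^{L-1}$ *scales*. Put

$$p_0=\frac1{4L},\qquad p_1=4p_0^3,\qquad p_2=\frac{p_1^2}4,\qquad\kappa=\frac{24}{p_2^2}.$$

*Step 1: the sets $R_x$.* Fix $x$ and a scale $t$. Let $F_y$ be the event that the chain from $x$ visits $y$ during both $[0,2t)$ and $[2t,6t)$. Among the $y$ with $\mathbb P(F_y)\ge p_1$, take a maximal set $R_{x,t}$ whose events have pairwise intersections of probability less than $p_2$.

Bonferroni's inequality shows that $\lceil2/p_1\rceil$ such events would have a union of probability above one. So $|R_{x,t}|\le2/p_1$.

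By maximality, every $y$ with $\mathbb P(F_y)\ge p_1$ has a *representative* $r\in R_{x,t}$ with $\mathbb P(F_y\cap F_r)\ge p_2$. By the strong Markov property, each of $y$ and $r$ reaches the other before time $6t$ with probability at least $p_2$. Let $R_x=\{x\}\cup\bigcup_tR_{x,t}$.

*Step 2: regions.* The *stopped chain* is additionally killed on entering $\mathcal X$. For $y\notin\mathcal X$, let $G_t(y)$ be its expected number of visits to $y$ before time $t$, starting from $y$. Write $G=G_\infty$. If $G(y)\le2\kappa$, put $E_y=\{y\}$.

Otherwise, let $t^*$ be the least scale with $G_{2t^*}>G/\kappa$. It exists because $G-G_{2^L}\le1/2$. Then $G_{t^*}\le G/\kappa$ and $G_{2t^*}-G_1\ge G/(2\kappa)$. So some scale $t\le t^*$ has $G_{2t}-G_t\ge G/(2\kappa L)$. Fix one and call it the scale of $y$.

The difference $G_{2t}-G_t$ is at most $G_t$ times the probability of a visit during $[t,2t)$. Hence, for the stopped chain,

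$$\frac{G}{2\kappa L}\le G_t\le\frac G\kappa,\qquad\mathbb P_y(\text{visit }y\text{ during }[t,2t))\ge2p_0.\tag{6}$$

The last visit to $y$ precedes time $12t$ with probability $G_{12t}/G\le12G_t/G$. Therefore

$$\mathbb P_y(\text{the stopped chain is dead at time }12t)\le12/\kappa=p_2^2/2.\tag{7}$$

Let $E_y$ be the set of states outside $\mathcal X$ from which the stopped chain visits $y$ before time $2t$ with probability at least $p_0$. Leaving $E_y$ and then revisiting $y$ before time $2t$ has probability at most $p_0$. So by (6), the chain from $y$ stays in $E_y$ throughout $[0,t)$ with probability at least $p_0$.

If $x\in E_y$, one visit to $y$ followed by two returns as in (6) gives $\mathbb P(F_y)\ge p_1$. So $y$ has a representative in $R_{x,t}$.

*Step 3: counting.* Split the stopped trajectory into phases, where a phase starting at $y$ lasts until $E_y$ is left. Its expected gain is at most $\beta(E_y)$. It remains to bound the expected number of phases whose region contains a given $x$.

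If $G(x)\le2\kappa$, phases starting at $x$ contribute at most $2\kappa\,\mathbb P_s(\text{visit }x\text{ before }\mathcal X)$.

For the other phases, fix a scale $t$ and $r\in R_{x,t}$. Let $\Gamma$ be the set of $y$ of scale $t$ with $x\in E_y$ and representative $r$. If it is nonempty, fix $y_0\in\Gamma$. By Step 1 and (7), the stopped chain from any $y\in\Gamma$ visits $r$ and then $y_0$ before time $12t$ with probability at least $p_2^2/2$.

Open a window of length $13t$ whenever a phase starts in $\Gamma$ and no window is open. By (6), each window contains in expectation at least $p_2^2G(y_0)/(4\kappa L)$ visits to $y_0$ made no earlier than the first visit to $r$. The expected total number of such visits is at most $G(y_0)\,\mathbb P_s(\text{visit }r\text{ before }\mathcal X)$. So the expected number of windows is at most

$$4\kappa Lp_2^{-2}\,\mathbb P_s(\text{visit }r\text{ before }\mathcal X).$$

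Given the past, a phase starting in $\Gamma$ lasts at least $t$ steps with probability at least $p_0$. At most 13 such long phases start in one window. So a window contains at most $13/p_0$ starts in $\Gamma$ in expectation. Summing over $t$ and $r$ proves the lemma. ∎

**Lemma 3.** *Let $Z\subseteq\mathcal S$, $B\ge1$ and $\tau\in(0,1]$. The rows of $K$ at states outside $Z$ determine a set $\mathcal N$ of functions with*

$$\log|\mathcal N|\le\Lambda\big(|Z|+B/\tau+1/\tau^2\big),$$

*such that every function that is $B$-stable for $K$ lies within $3\tau$ of a member of $\mathcal N$ in the supremum norm.*

*Proof.* Let $U$ be stable, with $\lambda,\beta,g$ as in Definition 1. We describe a message from which a decoder, knowing only the rows outside $Z$, approximates $U$. The set $\mathcal N$ consists of the decoder's outputs on all messages of the resulting length.

The message begins with an average $\lambda'$ of $\lceil\tau^{-2}\log(4SA)\rceil$ vertices of $\Delta_D$ such that $\|c_{\lambda'}-c_\lambda\|_\infty\le\tau$. Sampling from $\lambda$ and applying Hoeffding's inequality shows that one exists.

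Both sides maintain a set of checkpoints $\mathcal X\supseteq Z$ and weights $w$ on $\mathcal S\setminus Z$, initially $1/S$. Each checkpoint is transmitted together with its value of $U$, rounded to accuracy $\tau$.

For $\sigma\in\Pi$, let $R_x^\sigma$ be the sets of Lemma 2 for the run of $\sigma$ killed on entering $Z$. For a run of $\sigma$ from $s$, define two quantities:

- $\omega^{\sigma,s}(x)\in[0,1]$ is the probability of visiting $R_x^\sigma$ before $\mathcal X$.
- $J^\sigma(s)$ is the expected sum of $c_{\lambda'}/H$ before $\mathcal X$, plus the transmitted value at the checkpoint reached, if any.

The decoder can compute both. Its guess is

$$\tilde U(s)=\max_{\sigma\in\Pi}\big[J^\sigma(s)-\langle\omega^{\sigma,s},w\rangle\big],$$

with ties broken by a fixed rule. Telescoping gives

$$\big|J^\sigma(s)-U(s)-\mathbb E_s^\sigma[\text{sum of }g\text{ before }\mathcal X]\big|\le2\tau.\tag{8}$$

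*Overestimates.* While some $s$ has $\tilde U(s)>U(s)+3\tau$, transmit such an $s$. With $\omega=\omega^{\sigma,s}$ for the maximizing $\sigma$, both sides update $w(x)\leftarrow w(x)(1+\omega(x))$.

Let $\beta'=\Lambda_0\beta$. By (8) and Lemma 2, $\langle\omega,\beta'\rangle\ge\langle\omega,w\rangle+\tau$ before the update. So the potential $\sum_x(2\beta'(x)\log w(x)-w(x))$ increases by at least

$$2\log2\,\langle\omega,\beta'\rangle-\langle\omega,w\rangle\ge\tfrac13\langle\omega,w\rangle+\tau.$$

Maximizing each summand shows that the total increase is at most $\Psi=1+2\Lambda_0B\log(2\Lambda_0BS)$. Hence there are at most $\Psi/\tau$ updates, and $\|w\|_1\le1+3\Psi$ throughout. Both bounds hold however the checkpoints are chosen.

*Underestimates.* Choose $\sigma_0$ with $g(s,\sigma_0(s))\ge0$ for all $s$. Define

$$w^+(r)=\sum_{x:\,r\in R_x^{\sigma_0}}w(x),\qquad\bar w=\Lambda_0(1+3\Psi),\qquad\nu=\frac2\tau\log\frac{8SH\bar w}\tau.$$

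Then $\|w^+\|_1\le\bar w$. Whenever $w^+(r)$ increases by $u$, including at initialization, make $r$ a checkpoint independently with probability $1-e^{-\nu u}$. This gives $\mathbb E|\mathcal X\setminus Z|\le\nu\bar w$.

For a fixed set $E$, the process $\mathbf 1\{E\cap\mathcal X=\emptyset\}e^{\nu w^+(E)}$ is a martingale with mean at most one. So at termination, $E$ avoids $\mathcal X$ and has weight above $\tau/2$ with probability at most $e^{-\nu\tau/2}$.

Let $q_s$ be the probability that the states visited before $\mathcal X$ by an independent run of $\sigma_0$ from $s$ have $w^+$-weight above $\tau/2$. A union bound over the initial segments of the run gives

$$\mathbb E\sum_sq_s\le SHe^{-\nu\tau/2}=\tau/(8\bar w).$$

By Markov's inequality, some outcome has $|\mathcal X\setminus Z|\le4\nu\bar w$ and $q_s\le\tau/(2\bar w)$ for all $s$. For that outcome,

$$\langle\omega^{\sigma_0,s},w\rangle\le\sum_rw^+(r)\,\mathbb P_s(\text{visit }r\text{ before }\mathcal X)\le\tau/2+\bar wq_s\le\tau.$$

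By (8), $\tilde U\ge U-3\tau$. The message consists of $\lambda'$ and at most $|Z|+4\nu\bar w+\Psi/\tau$ entries of logarithmic length. ∎

**Proof of Theorem 2.** Let $\tau_j=2^{-j}$, and let $j^*$ be the least index with $\tau_{j^*}\le\alpha/(16H)$. For $j\le j^*$ we have $\tau_j^{-2}\le32B/\tau_j$.

Fix a nonempty $Z$ and condition on the samples at states outside $Z$. Lemma 3 gives $\tau_j$-covers of log-size $\Lambda(|Z|+B/\tau_j)$, independent of the samples at $Z$.

Let $U_j$ be the approximation of $U$ in the $j$th cover. For $s\in Z$, obtain $h_j^s$ by moving each value of $U_j-U_j(s)$ toward zero by $2\tau_j$, stopping at zero. Set $h_0^s=0$. Pointwise,

$$|h_j^s|\le|U-U(s)|,\qquad|h_j^s-(U-U(s))|\le4\tau_j.$$

The increments $f_j^s=h_j^s-h_{j-1}^s$ therefore satisfy

$$\|f_j^s\|_\infty\le12\tau_j,\qquad K(f_j^s)^2\le\min\{4M_2(s),\,24\tau_jM_1(s)\},\tag{9}$$

where kernels act at $(s,\sigma(s))$.

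Fix actions, signs, and functions $f^s$ bounded by $12\tau_j$. Bernstein's inequality and the lower-tail bound for sums of nonnegative variables give, with probability $1-2e^{-x}$,

$$\sum_{s\in Z}\pm(\hat P-P)f^s\le\sqrt{\frac{2x}N\sum_{s\in Z}P(f^s)^2}+\frac{C\tau_jx}N,\qquad\sum_{s\in Z}P(f^s)^2\le2\sum_{s\in Z}\hat P(f^s)^2+\frac{C\tau_j^2x}N.$$

The second inequality is trivial with $P$ in place of $\hat P$, so it also holds with $K$.

Take $x=\Lambda(|Z|+B/\tau_j)$ and a union bound over $Z$, $j$, actions, signs and pairs of cover elements. Using (9) and summing over $j$, we obtain with probability $1-\delta$, for all $Z$, $U$ and $\sigma$,

$$\sum_{s\in Z}|(\hat P-P)h_{j^*}^s|\le\Lambda\left[\sqrt{\frac{|Z|\sum_{s\in Z}M_2(s)+B\sum_{s\in Z}M_1(s)}N}+\frac{|Z|+B}N\right].\tag{10}$$

Now fix $n$. States with $n(s)\le\alpha/(2S)$ contribute at most $\alpha/2$. The remainders $U-U(s)-h^s_{j^*}$ contribute at most $8\tau_{j^*}H\le\alpha/2$. Split the other states into logarithmically many classes $Z$ on which $2^{k-1}<n(s)\le2^k$. Multiply (10) by $2^k$, use $2^k|Z|\le2H$ and $2^k\le2n(s)$, and sum over the classes. ∎

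## C Convergence of the Pareto Front (proof of Theorem 3)

Assume that $\rho$ has full support. The event constructed below does not depend on $\rho$, so the general case follows by continuity.

Let $\sigma$ minimize $\Phi_y(v_K^\sigma)$ over $\Pi$. Put $\lambda=-\nabla\Phi_y(v_K^\sigma)$ and $n=n_K^\sigma$. Let $U$ be the value function of $\sigma$ under $K$ for the reward $c_\lambda/H$.

**Lemma 4.** *$U$ is $2\eta H$-stable for $K$, with $\beta=2\eta n$.*

*Proof.* The first property holds because $g(s,\sigma(s))=0$.

For $Y\subseteq\mathcal S$, let $\sigma_Y\in\Pi$ be optimal for $c_\lambda/H$ in the MDP where actions outside $Y$ must follow $\sigma$. Let $u_Y\ge0$ be its value minus $U$. Following any policy until it leaves $Y$, and $\sigma$ afterwards, is allowed in this MDP. So it suffices to prove $u_Y\le\beta(Y)$ everywhere.

We use induction on $|Y|$, starting from $u_\emptyset=0$. Let $e(x)$ be the probability that a run of $\sigma$ first enters $Y$ at $x$, and let $p=e(Y)>0$. Then

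$$\|v_K^{\sigma_Y}-v_K^\sigma\|_\infty\le p,\qquad\langle\lambda,v_K^{\sigma_Y}-v_K^\sigma\rangle=\sum_{x\in Y}e(x)u_Y(x).$$

Minimality of $\sigma$ and (3) give $\sum_xe(x)u_Y(x)\le\eta p^2/2$. By Markov's inequality, $Y'=\{x\in Y:u_Y(x)\le\eta p\}$ has $e(Y')\ge p/2$. Thus $Y'\ne\emptyset$, and $\eta p\le\beta(Y')$ because $e\le n$.

The policy that follows $\sigma_Y$ until it hits $Y'$, and $\sigma$ afterwards, deviates from $\sigma$ only on $Y\setminus Y'$. It loses at most $\eta p$ against $\sigma_Y$. Hence $u_Y\le u_{Y\setminus Y'}+\eta p\le\beta(Y)$. ∎

**Lemma 5.** *$\langle n,M_2\rangle\le4$, and $n(s)M_1(s)\le2$ for every $s$.*

*Proof.* The Bellman equation gives $|K_\sigma U-U|\le1/H$. For $\phi:\mathcal S\to[0,1]$ we have $\langle n,\phi-\gamma K_\sigma\phi\rangle=\langle\rho,\phi\rangle\ge0$, so $\langle n,K_\sigma\phi-\phi\rangle\le1$. Thus every convex $\psi:[0,1]\to[0,1]$ with subgradients $|\psi'|\le1$ satisfies

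$$\sum_sn(s)\,\mathbb E_{s'}\big[\psi(U(s'))-\psi(U(s))-\psi'(U(s))(U(s')-U(s))\big]\le2.$$

Every term is nonnegative. Taking $\psi(u)=u^2/2$ gives the first claim. For the second, take $\psi(u)=|u-U(s)|$ with $\psi'(U(s))=0$, and keep only the term at $s$. ∎

**Proof of Theorem 3.** Let $K_t=(1-t)P+t\hat P$. For each $t$, apply Theorem 2 with $B=2\eta H$ and failure probability $\delta\alpha/H$. By Fubini's theorem and Markov's inequality, with probability $1-\delta$ its conclusion fails only on a set of $t$ of measure at most $\alpha/H$.

For any $y$, the function $F_y(t)=\min_{\sigma\in\Pi}\Phi_y(v_{K_t}^\sigma)$ is a minimum of finitely many smooth functions. It is Lipschitz, and almost everywhere its derivative is that of a minimizer:

$$F_y'(t)=-\gamma\sum_sn(s)\,(\hat P-P)U(s,\sigma(s)).$$

This is always at most $H$ in absolute value. Outside the exceptional set, Lemmas 4 and 5 and Theorem 2 bound it by

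$$\alpha+\Lambda\big(\sqrt{BH/N}+BH/N\big)\le2\alpha,$$

because $N\ge\Lambda H^2/\alpha^3$. Hence $|F_y(1)-F_y(0)|\le3\alpha$ for all $y$ simultaneously.

For $y=v_P^\sigma$ we have $F_y(0)\le\alpha$. So $F_y(1)\le4\alpha$, which gives $\sigma'$ with $v_{\hat P}^{\sigma'}\ge y-4\alpha$. The other direction is symmetric. Replacing $\alpha$ by $\alpha/4$ completes the proof. ∎

## D Upper Bound under Relaxed Feasibility (proof of Theorem 4)

Each high-probability event below is given a constant fraction of $\delta$. We condition on Step 1 when analyzing later steps.

*Steps 1 and 2.* By Theorem 3, $\sigma_1$ exists and $v_{\hat P,0}^{\sigma_1}\ge V^*/H-\alpha$. Applying Theorem 3 from $\hat P$ to $P$, and then from $P$ to $\tilde P$, shows that $\sigma_2$ exists. Thus

$$y_0\ge V^*/H-3\alpha,\qquad y_i\ge b_i/H-3\alpha\quad\forall i\in[d].\tag{11}$$

Let $\tilde n=n_{\tilde P}^{\sigma_2}$. The appended coordinates give $\tilde n(s,a)\le3\alpha H$ outside $\mathcal H$. On $\mathcal H$, the standard $\ell_1$ bound for empirical distributions gives $\|\tilde P(\cdot|s,a)-P(\cdot|s,a)\|_1\le\alpha/H$.

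*Step 3.* Fix $\lambda\in\Delta_D$ and $\phi\in\mathbb R_+^{\mathcal S}$ with $\|\phi\|_1=4\eta H$. Let $U$ be the optimal value under $P$ for the reward

$$c_\lambda(s,a)/H-\phi(s)\mathbf 1\{a\ne\sigma_2(s)\}.$$

It takes values in $[0,1]$. The Bellman equation gives $\max_ag(s,a)\ge0$, $g(s,a)\le\phi(s)$ and $g(s,\sigma_2(s))\le0$. So $U$ is $4\eta H^2$-stable for $P$, with $\beta=H\phi$. Telescoping along $\sigma_2$ under $\tilde P$ gives

$$\langle\lambda,y\rangle-\langle\rho,U\rangle\le\sum_s\tilde n(s)\,|(\tilde P-P)U(s,\sigma_2(s))|.$$

Pairs in $\mathcal H$ contribute at most $\alpha$. For the others, apply Theorem 2 with $t=0$, using $M_1,M_2\le1$ and $\tilde n\le3\alpha H$. They contribute at most $\alpha+\Lambda(H^2/\sqrt N+H^3/N)\le2\alpha$. Hence $\langle\rho,U\rangle\ge\langle\lambda,y\rangle-3\alpha$ for all $(\lambda,\phi)$.

By the minimax theorem over the occupancy measures $m$ of $P$,

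$$\max_m\Big[\min_i\big(\langle m,c_i\rangle/H-y_i\big)-4\eta H\theta(m)\Big]=\min_{\lambda,\phi}\big[\langle\rho,U\rangle-\langle\lambda,y\rangle\big]\ge-3\alpha.$$

So $\mathcal M$ contains an occupancy measure of $P$.

*Step 4.* With probability at least $1/2$, Lemma 1 returns $m\in\mathcal M$ with $\|n^\pi-m\|_1\le1/\eta\le\alpha$. Put $q_s=1-\sum_a\pi(a|s)^2$. Then $q_s\le1$ and $m(s)q_s\le2\theta(m)$, so

$$\mathcal Q(\pi)=\sum_sn^\pi(s)^2q_s\le2\sum_sm(s)^2q_s+2/\eta^2\le4H\theta(m)+2/\eta^2.$$

By (5) and Markov's inequality, $\|v^\sigma-v^\pi\|_\infty\le4\alpha+4\eta H\theta(m)$ with probability at least $1/2$. In that case the definition of $\mathcal M$ gives $v^\sigma\ge y-8\alpha$.

We abort Wilson's algorithm after $4SH$ queries, which happens with probability at most $1/4$. So each repetition succeeds with probability at least $1/8$, and with high probability one of them does.

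*Step 5.* Using $\tilde{\mathcal O}(1/\alpha^2)$ truncated rollouts per candidate, the output satisfies $v^{\hat\sigma}\ge y-10\alpha$. With (11) and $13\alpha H=\epsilon$, this is (1).

Since $|\mathcal H|\le1/\alpha$, the total number of queries is $\tilde{\mathcal O}(SAH^2/\alpha^3+SAH^4/\alpha^2)$. ∎

## E Lower Bound (proof of Theorem 5)

In this appendix, let

$$\alpha=\epsilon/H,\qquad L=\lceil\log_2M_0\rceil,\qquad\Delta=\frac1{8L^{3/2}},\qquad\xi=\frac{256\alpha}\Delta.$$

We have $\min\{S,1/\alpha\}\le M_0\le2/\alpha^2$. So $S_0$ and $c$ can be chosen to make $M_0$ as large, and $\xi$ as small, as any required constant.

We use $k$ ladders of length $\ell$, chosen in one of two ways.

- **Case I:** $1/\alpha\ge H\min\{d,1/\alpha\}$. Take $\ell=1$ and $k=\lfloor\min\{S,1/\xi\}/16\rfloor$.
- **Case II:** otherwise. Take $\ell=\lfloor\min\{H,S/16\}\rfloor$ and $k=\lfloor\min\{\max\{1,d-1\},\,1/(16\xi),\,S/(16\ell)\}\rfloor$.

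In both cases $1\le k\le1/(16\xi)$. The number of rungs $M=k\ell$ satisfies $M\le\min\{M_0,S/16\}$ and $M=\Omega(M_0/L^{3/2})$.

**The instance.** Ladder $j$ has states $(j,i,\pm)$ for $1\le i\le\ell+1$. From rung $i\le\ell$, action 1 leads to $(j,i+1,+)$ and all other actions lead to $(j,i+1,-)$. The two states on rung $\ell+1$ are absorbing.

A deterministic $A$-ary tree of depth $h\le\log_AS+1$ leads from a root to $\lfloor S/8\rfloor$ leaves, all at depth $h$. It needs at most $S/2$ states. Spare actions duplicate existing ones, and spare states are unreachable.

Call each leaf-action pair an *arm*, so there are $K=A\lfloor S/8\rfloor$ arms. An arm has an unknown parameter $X\in[-1,1]^M$. It stays at its leaf with probability $\gamma$. For $i\le\ell$, it moves to $(j,i,\pm)$ with probability $(1-\gamma)(1\pm\xi X_{ji})/(2M)$.

The initial distribution puts mass $1/2$ on the root and $1/(4k)$ on each state $(j,1,\pm)$. Define

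$$\|X\|=\frac1M\sum_{j,i}\gamma^{\ell+1-i}|X_{ji}|,\qquad\Gamma=\frac{\gamma^{h+1}}{2(1+\gamma)}.$$

Since $\ell\le H$ and $h+1\le H$, the weights in $\|X\|$ lie in $[1/4,1]$, and $\Gamma\in[1/16,1/4]$.

**Values.** A policy in $\Pi$ reaches one arm, say with parameter $X$. It labels each ladder state by the sign $\chi_{ji\pm}\in\{-1,1\}$ of the absorbing state to which that state leads. Let $z_j=[n^\sigma(j,\ell+1,+)-n^\sigma(j,\ell+1,-)]/H$. Then $z_j=a_j+e_j$, where

$$a_j=\sum_{i\le\ell}w_i(\chi_{ji+}+\chi_{ji-}),\qquad e_j=\frac{\Gamma\xi}{2M}\sum_{i\le\ell}\gamma^{\ell+1-i}X_{ji}(\chi_{ji+}-\chi_{ji-}),$$

$$w_i=\frac{\Gamma\gamma^{\ell+1-i}}{2M}+\frac{\gamma^\ell}{4k}\mathbf 1\{i=1\}.$$

Note that $w_1\ge1/(16k)$ and $\sum_j|e_j|\le\Gamma\xi\|X\|\le1/(64k)$.

If both states on a rung have the same label, then so do all earlier states of that ladder. Hence $a_j>0$ implies $a_j\ge1/(8k)$. In Case I, $\sum_ja_j$ is a multiple of $2w_1$, so $\sum_ja_j>0$ implies $\sum_ja_j\ge1/(8k)$.

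Conversely, any labeling with opposite labels on each rung is realized by some policy. Such a *balanced* policy has all $a_j=0$, and the best one has $\sum_je_j=\Gamma\xi\|X\|$.

Let the reward have normalized value $(1+\sum_jz_j)/2$. In Case II, impose $z_j\le1/(16k)$ for each $j$, through a constraint function of normalized value $(1-z_j)/2$. In Case I, impose only $\sum_jz_j\le1/(16k)$, in the same way. All these functions take values in $\{0,\frac12,1\}$. Unused constraints have $c_i\equiv1$ and $b_i=0$.

Balanced policies are feasible with normalized margin at least $3/(128k)\ge3\xi/8>\alpha$. A policy with $\sum_ja_j>0$ violates some constraint by at least that amount. Therefore the best normalized reward using a given arm is $(1+\Gamma\xi\|X\|)/2$, among feasible and among $\epsilon$-feasible policies alike.

For the estimation problem, add the constraint $V_r\ge H/2$. Since $\Gamma\xi\|X\|/2\le\xi/8$, we obtain $\zeta_\Pi/H=\Gamma\xi\max\|X\|/2$, with the maximum over arms.

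**Two priors.** Let $Y\sim\mathrm{Bin}(2L,1/2)$, and consider the laws of $(Y-L)/L$ given that $Y$ is even and given that $Y$ is odd. The two conditional expectations of $\psi(Y)$ differ by

$$2\cdot4^{-L}\sum_y(-1)^y\binom{2L}y\psi(y),$$

which is a finite difference of order $2L$. So all moments of order below $2L$ agree.

The second difference of $|y-L|$ is twice a point mass. So the expectations of $|Y-L|$ differ by $\binom{2L-2}{L-1}4^{-(L-1)}\ge1/(2\sqrt L)$.

Draw the coordinates of $X$ independently from one of these two laws. The two means of $\|X\|$ differ by at least $\Delta$. Condition each product law on $\|X\|$ being within $\Delta/4$ of its mean. By Chebyshev's inequality, this removes mass at most $4/(M\Delta^2)\le0.05$.

Call the resulting priors $\nu_0$ and $\nu_1$, where $\nu_1$ has the larger norm. An arm from $\nu_1$ beats every arm from $\nu_0$ by at least $\Gamma\xi\Delta/4\ge4\alpha$ in normalized reward.

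**Indistinguishability.** Take $n=\lfloor MH/\xi^2\rfloor$ samples of one arm, first under the unconditioned priors. The sequence of rungs hit does not depend on $X$. Given that sequence, different rungs are independent.

Suppose a rung with parameter $x$ is hit $m$ times. The observed signs $u_1,\dots,u_m$ have density $\prod_t(1+\xi xu_t)$ relative to uniform signs. Expand this product and use moment matching and Parseval's identity. The squared total variation distance between the two mixtures is at most $\sum_{i\ge2L}\binom mi\xi^{2i}$.

Since $m\sim\mathrm{Bin}(n,1/(HM))$, we have $\mathbb E\binom mi\le\xi^{-2i}/i!$. Summing over rungs, the total distance is at most $2^L\sqrt{2/(2L)!}\le0.01$. Under $\nu_0$ and $\nu_1$ it is therefore below $1/4$.

**Adaptive algorithms.** Under $\mathbb P_0$, draw all arms independently from $\nu_0$. Under $\mathbb P_a$, draw arm $a$ from $\nu_1$ instead. Suppose the algorithm makes at most $Q$ queries.

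For learning, let $E_a$ be the event that the algorithm queries arm $a$ more than $n$ times or outputs a policy reaching $a$. For estimation, replace the second alternative by the estimate exceeding a fixed threshold. We place this threshold midway in the gap, of width at least $4\epsilon$, between the values of $\zeta_\Pi$ under $\mathbb P_0$ and under $\mathbb P_a$.

Correctness gives $\mathbb P_a(E_a)\ge3/4$. Averaging over arms gives some $a$ with

$$\mathbb P_0(E_a)\le\frac Q{nK}+\frac14.$$

The event $E_a$ is determined by the first $n$ samples of arm $a$, the samples of the other arms, and the algorithm's internal randomness. Hence $\mathbb P_a(E_a)\le\mathbb P_0(E_a)+1/4$, and

$$Q\ge\frac{nK}4=\Omega\left(\frac{SAHM_0}{\alpha^2L^{9/2}}\right)=\Omega\left(\frac{SAH^3M_0}{\epsilon^2\log^{9/2}M_0}\right).\qquad∎$$
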